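\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Vstar}{V^{\star}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\widehat{W}}

\title{A Spare-Truck Proof of Fluid Consistency for Dual-Price Policies
in Truckload Bid Acceptance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dual-price policy accepts or rejects truckload tenders using Lagrange
multipliers fitted on one training stream. Chandrasekaran (2026) showed
that this policy is asymptotically optimal when the fluid optimum leaves
idle trucks in every market. That proof obtains the multipliers from
basis stability and transfers them through a sequence of linear programs.

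We give a short direct proof. Define a load's \emph{surplus} as its reward
plus the change it causes in the truck's terminal value. With high
probability, the fleet can serve every load of positive surplus and leave
a truck unused in each market. In the relaxation, that spare truck may
serve a load a second time. This forces each optimal multiplier to equal
the positive part of the load's surplus, and the fitted policy can then be
written down exactly.

The argument proves the full theorem and sharpens it. With $K$ trucks,
the policy attains the hindsight optimum with probability $1-O(1/K)$, and
its expected loss is $O(1)$ (Theorem~1). The same inequalities extend
asymptotic optimality to multipliers that are $o(K)$-suboptimal, a case
the original paper left open (Theorem~2).
\end{abstract}

\section{Introduction}
\label{sec:intro}

A carrier that accepts a load loses a truck for some hours and gets it
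back in another market. \citet{chandrasekaran2026}, called \emph{the
source} below, prices this trade with a Lagrangian relaxation. The
relaxation is solved once on a training stream, and its multipliers are
compressed into two lookup tables. A new load is accepted when a score
read from the tables is high enough.

The source has three theorems. The first is weak duality, and the third
rests on a finite example. The main one is its Theorem~2, on subcritical
fluid consistency. Let demand grow in proportion to the fleet size $K$,
and suppose that the fluid optimum, of value $V_f>0$, never empties a
market. Then the policy's expected value $V^{\pi}(K)$ and the expected
hindsight optimum $\Vstar(K)$ satisfy
\begin{equation}
  V^{\pi}(K)\ge V_fK-o(K),\qquad
  \Vstar(K)\le V_fK+o(K),\qquad
  V^{\pi}(K)/\Vstar(K)\to1 .
  \label{eq:goal}
\end{equation}

The difficulty is that the policy is not given the fluid prices. It is
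given an arbitrary minimizer of a random Lagrangian, which has one
variable for each of $\Theta(K)$ training loads. A proof must therefore
answer one question: \textbf{what can such a minimizer be?} We answer it
by evaluating the Lagrangian on explicit schedules.

\begin{enumerate}
\item \textbf{Surplus (\S\ref{sec:surplus}).} Terminal values telescope
  along a truck's route. This solves the fluid program and bounds the
  hindsight optimum on every path.
\item \textbf{Exact prices (\S\ref{sec:prices}).} A spare truck in each
  market determines the minimizer uniquely (Lemma~\ref{lem:prices}).
  Statement~\eqref{eq:goal} follows, with the loss against hindsight
  improved from $o(K)$ to $O(1)$ (Theorem~\ref{thm:main}).
\item \textbf{Inexact prices (\S\ref{sec:inexact}).} A linear number of
  spare trucks also controls near-minimizers
  (Theorem~\ref{thm:inexact}). This supplies the uniform sharpness
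  estimate called for in Remark~4(c) of the source.
\end{enumerate}

The proof of \eqref{eq:goal} is contained in \S\ref{sec:fluid}. It uses
no lemma of the source. Its outside tools are complementary slackness and
Doob's maximal inequality.

\subsection{Related work}
\label{sec:related}

\paragraph{The original proof.} The source gives the only earlier proof
of \eqref{eq:goal} that we know. The model, the policy, and the acceptance
margin come from there. So do three observations that we prove again:
the fluid potentials equal the terminal values, a load's multiplier is
its reward in excess of a threshold, and idle counts are signed sums of
arrival counts until a market empties. Our contribution is the direct
identification of the multipliers and the pathwise comparison with the
optimum. Section~\ref{sec:discussion} lists the steps that these replace.

\paragraph{Bid prices and relocating resources.} Asymptotic optimality of
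fluid controls and bid prices in network revenue management is due to
\citet{gallego1997} and \citet{talluri1998}. The relaxation used here
belongs to the theory of weakly coupled dynamic programs
\citep{hawkins2003,adelman2008}. For vehicles that relocate,
\citet{braverman2019} analyze fluid-based routing, \citet{balseiro2021}
analyze Lagrangian pricing in large networks, and \citet{elmachtoub2026}
give tight guarantees for static prices. Those policies are computed from
the demand model, so per-load multipliers of a sampled path do not arise.

\paragraph{Potentials and excess supply.} Both of our devices have
classical ancestors. Passing from rewards to surpluses is the
reduced-cost transformation of network flows \citep{edmonds1972}, known
in reinforcement learning as potential-based shaping \citep{ng1999}. The
spare truck plays the part of an unmatched agent in the assignment game
of \citet{shapley1971}. Such an agent earns nothing, so identical agents
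also earn nothing and their partners collect the surplus.

\section{Model}
\label{sec:model}

\subsection{Trucks, lanes, and loads}

The horizon is $T$ hours. There are finitely many markets and lanes. Each
lane has an origin $o$, a destination $d$, and an occupation time
$\tau>0$. A \emph{cell} $c$ is a lane together with an hour $[h,h+1)$.
Loads arrive in cell $c$ as a Poisson process of rate $K\Lambda_c$,
independently across cells. We discard cells with $\Lambda_c=0$. Load $i$
has a cell $c(i)$ and a reward $r_i$. Cells and loads inherit $o$, $d$,
and $\tau$ from their lane. As in the source's fluid analysis, the reward
belongs to the load; \S\ref{sec:inexact} lets it depend on the truck too.

There are $K$ trucks, of which $K_m=Kz^0_m+O(1)$ start idle in market $m$.
An arriving load is either rejected or given to one idle truck at its
origin, subject to driver clocks and appointment windows. The truck
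becomes idle at the destination $\tau$ hours later. At time $T$, each
truck in or bound for market $m$ earns a terminal value $v(m)$, written
$\omega V(m)$ in the source.

The value of a plan is its total reward plus its total terminal value.
Let $\Vstar(\xi)$ be the best value on the sample path $\xi$, and put
$\Vstar(K)=\E\,\Vstar(\xi)$. All implied constants depend only on data
that stay fixed as $K$ grows.

\subsection{The Lagrangian relaxation}

A \emph{chain} of truck $k$ is a set of loads, possibly empty, that this
truck could serve if it were alone. Let $\mathcal C_k$ be its set of
chains, and let $m_k(S)$ be the market where chain $S$ leaves it. For
multipliers $\lambda_i\ge0$, the relaxation is
\begin{equation}
  L(\lambda)=\sum_i\lambda_i+\sum_{k=1}^K\max_{S\in\mathcal C_k}
  \Bigl[\,\sum_{i\in S}(r_i-\lambda_i)+v\bigl(m_k(S)\bigr)\Bigr].
  \label{eq:lag}
\end{equation}
The trucks choose separately, so several may choose the same load.

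\section{The Dual-Price Policy}
\label{sec:policy}

Draw an independent training path, and let $\lambda$ be any minimizer of
its relaxation. Two tables are fitted.

\begin{itemize}
\item \textbf{Prices.} The entry $\hat\lambda_c$ is the average of
  $\lambda_i$ over the training loads in cell $c$. It is arbitrary if
  there are none.
\item \textbf{Values.} Set $\W(m,h)=v(m)$ for $h\ge T$. For earlier hours,
  \begin{equation}
    \W(m,h)=\max\Bigl\{\W(m,h+1),\;
    \max_i\bigl[r_i-\lambda_i+\W(d_i,h_i')\bigr]\Bigr\}.
    \label{eq:rec}
  \end{equation}
  Here $i$ ranges over training loads leaving $m$ in hour $h$, and
  $h_i'>h$ is the table hour for the end of the trip. The rounding
  convention plays no role below.
\end{itemize}

On the evaluation path, a load $i$ with delivery hour $h'$ receives
\begin{equation}
  \mathrm{score}_i=r_i-\hat\lambda_{c(i)}+g_i,
  \qquad g_i=\W(d_i,h')-\W(o_i,h').
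  \label{eq:score}
\end{equation}
The policy $\pi$ with margin $\varepsilon_K$ accepts exactly when
$\mathrm{score}_i\ge-\varepsilon_K$ and a feasible truck exists. Any rule
may choose among feasible trucks. We write $V^\pi(K)$ for the policy's
value averaged over both paths.

\section{Fluid Consistency in the Subcritical Regime}
\label{sec:fluid}

\subsection{The fluid program and the assumptions}

The hourly fluid LP chooses a dispatch rate $u_c\in[0,\Lambda_c]$ for each
cell. Let $\phi_c(t)\in[0,1]$ be the fraction of the cell's hour that has
elapsed by time $t$. The idle masses
\begin{equation}
  z_m(t)=z_m^0+\sum_{c:\,d_c=m}u_c\,\phi_c(t-\tau_c)
  -\sum_{c:\,o_c=m}u_c\,\phi_c(t)
  \label{eq:z}
\end{equation}
must be nonnegative. Mass still traveling at time $T$ is credited at its
destination, so the objective is
\begin{equation}
  \sum_c\bar r_cu_c+\sum_m v(m)
  \Bigl(z^0_m+\sum_{c:\,d_c=m}u_c-\sum_{c:\,o_c=m}u_c\Bigr),
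  \label{eq:obj}
\end{equation}
where $\bar r_c$ is the cell's mean reward. Let $u^\star$ be a maximizer,
with idle masses $z^\star$ and value $V_f$. Let $w_m(\cdot)$ be optimal
duals of flow balance, extended by $v(m)$ beyond $T$. The
\emph{threshold} of a cell in hour $h$ is
$\theta_c=w_{o_c}(h)-w_{d_c}(h+\tau_c)$.

\begin{assumption}[The source's regime, with its labels]
\label{ass}
(A1) $z^\star_m(t)\ge z_{\min}>0$ for all $m$ and all $t\in[0,T]$.
(A2) Occupation times include rests, and an idle truck can serve any load
that arrives in its market.
(A3$'$) Every cell has $\bar r_c\ne\theta_c$ and is either served in full
or rejected by $u^\star$. The least value $\eta$ of $\theta_c-\bar r_c$
over rejected cells is positive, with $\eta=\infty$ if there are none.
(A4) Rewards are bounded, and every load has
$|r_i-\bar r_{c(i)}|\le\rho_K$, where $\rho_K\to0$.
\end{assumption}

The source also assumes a unique nondegenerate optimal basis, its (A3).
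We do not need it.

\subsection{Surplus and spare trucks}
\label{sec:surplus}

Write $x^+=\max(x,0)$. Define the surpluses of loads and cells, and two
totals:
\[
  s_i=r_i+v(d_i)-v(o_i),\qquad
  \bar s_c=\bar r_c+v(d_c)-v(o_c),
\]
\[
  B=\sum_mK_mv(m),\qquad U=B+\sum_is_i^+ .
\]
Each load of a chain starts where the previous one ended, so the $v$ terms
telescope. A plan that serves a set $A$ of loads is therefore worth
$B+\sum_{i\in A}s_i$. In particular $\Vstar(\xi)\le U$ on every path. For
the same reason,
\begin{equation}
  L(\lambda)=B+\sum_i\lambda_i
  +\sum_{k=1}^K\max_{S\in\mathcal C_k}\sum_{i\in S}(s_i-\lambda_i).
  \label{eq:lags}
\end{equation}

\begin{lemma}[The fluid serves the positive cells]
\label{lem:fluid}
Every cell has $\bar s_c=\bar r_c-\theta_c\ne0$. If $\bar s_c>0$, then
$u^\star_c=\Lambda_c$. Otherwise $u^\star_c=0$ and $\bar s_c\le-\eta$.
Moreover, $V_f=\sum_mz^0_mv(m)+\sum_c\Lambda_c\bar s_c^{\,+}$.
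\end{lemma}

\begin{proof}
The dual constraints of the idle variables say that $w_m$ is
nonincreasing and $w_m(T)\ge v(m)$. These variables are positive by (A1),
so complementary slackness makes the constraints tight. Thus
$w_m\equiv v(m)$, and $\bar s_c=\bar r_c-\theta_c\ne0$ by (A3$'$).

The objective \eqref{eq:obj} equals $\sum_mz^0_mv(m)+\sum_c\bar s_cu_c$.
By (A1), any small change of $u_c^\star$ within $[0,\Lambda_c]$ is
feasible. So $u^\star_c$ is the endpoint selected by the sign of
$\bar s_c$. The remaining claims follow.
\end{proof}

From now on, take $K$ so large that $\rho_K<\frac12\min_c|\bar s_c|$. Each
load's surplus then has the sign of its cell's surplus. Put
\[
  P=\{i:\bar s_{c(i)}>0\}=\{i:s_i>0\},\qquad
  R=\lceil z_{\min}K/2\rceil .
\]
Let $N_c(t)$ count the arrivals in cell $c$ up to and including time $t$.
Write $N_c=N_c(T)$ and $N=\sum_cN_c$. Consider
\begin{equation}
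  X_m(t)=K_m+\sum_{c:\,\bar s_c>0,\;d_c=m}N_c(t-\tau_c)
  -\sum_{c:\,\bar s_c>0,\;o_c=m}N_c(t).
  \label{eq:X}
\end{equation}
This is a function of the arrivals alone. Call a path \emph{ample} if
$X_m(t)\ge R$ for all $m$ and $t\in[0,T]$, and
$|N_c-K\Lambda_c|\le K\Lambda_c/2$ for all $c$.

\begin{lemma}[Spare trucks]
\label{lem:ample}
A path is ample with probability $1-O(1/K)$. On an ample path, a
dispatcher who accepts exactly the loads of $P$ always finds a truck,
even if $R$ trucks in each market are set aside at time $0$.
\end{lemma}

\begin{proof}
\emph{Step 1 (probability).} Doob's inequality states that a
right-continuous martingale $M$ satisfies
$\Pr(\sup_{t\le T}|M_t|\ge x)\le\E M_T^2/x^2$ for $x>0$
\citep[Theorem~II.1.7]{revuz1999}. For fixed $a>0$ it gives
\[
  \Pr\Bigl(\sup_{t\le T}|N_c(t)-K\Lambda_c\phi_c(t)|\ge aK\Bigr)
  \le\frac{\Lambda_c}{a^2K}.
\]
Let $n$ be the number of cells, and take
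$a=\min\{z_{\min}/(8n),\,\min_c\Lambda_c/2\}$. With probability
$1-O(1/K)$, no cell deviates by $aK$. The cell counts are then in range.
Comparing \eqref{eq:X} with \eqref{eq:z} through Lemma~\ref{lem:fluid}
gives, for large $K$,
\[
  X_m(t)\ge Kz^\star_m(t)-2naK-O(1)\ge\tfrac34z_{\min}K-O(1)\ge R.
\]

\emph{Step 2 (service).} Set aside $R'\in\{0,R\}$ trucks per market, which
is possible since $K_m\ge X_m(0)\ge R$. Arrival times are almost surely
distinct. Suppose that $i\in P$ arrives in market $m$ at time $t$, and
that all earlier loads of $P$ were served. Since $X_m(t)$ already
subtracts load $i$, the number of trucks available to it is
$X_m(t)+1-R'\ge1$. Any of them can serve it, by (A2). Induction on the
arrivals finishes the proof.
\end{proof}

\subsection{Exact prices and the theorem}
\label{sec:prices}

\begin{lemma}[Spare trucks determine the tables]
\label{lem:prices}
On an ample path, for every $\lambda\ge0$ and every load $i$,
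\begin{align}
  L(\lambda)&\ge U+\sum_j(\lambda_j-s_j^+), \label{eq:idle}\\
  L(\lambda)&\ge U+R\,(s_i-\lambda_i). \label{eq:spare}
\end{align}
The unique minimizer of $L$ is $\lambda_i=s_i^+$, and its value is $U$.
The value table fitted from it is $\W(m,h)=v(m)$ for all $m$ and $h$.
\end{lemma}

\begin{proof}
\emph{Step 1 (two schedules).} Any choice of chains in \eqref{eq:lags}
bounds $L(\lambda)$ from below. Giving every truck the empty chain yields
\eqref{eq:idle}. Next, serve $P$ with $R$ trucks set aside in each market,
as in Lemma~\ref{lem:ample}. Give each of the $R$ spare trucks at $o_i$
the chain $\{i\}$, and leave the other spare trucks idle. Then
\[
  L(\lambda)\ge B+\sum_j\lambda_j+\sum_{j\in P}(s_j-\lambda_j)
  +R\,(s_i-\lambda_i)\ge U+R\,(s_i-\lambda_i).
\]

\emph{Step 2 (the minimizer).} At $\lambda=s^+$, no term $s_i-\lambda_i$
is positive. Every maximum in \eqref{eq:lags} is then zero, and
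$L(s^+)=U$. Now suppose $L(\lambda)\le U$. By \eqref{eq:spare} and
$\lambda\ge0$, we have $\lambda_i\ge s_i^+$ for every $i$. By
\eqref{eq:idle}, none of these inequalities is strict.

\emph{Step 3 (the value table).} Suppose $\W=v$ at all hours after $h$.
The first entry in \eqref{eq:rec} is $v(m)$. Each other entry is
$r_i-s_i^++v(d_i)=v(m)+s_i-s_i^+\le v(m)$. So $\W(m,h)=v(m)$, and
backward induction applies.
\end{proof}

\begin{theorem}[Subcritical fluid consistency]
\label{thm:main}
Under Assumption~\ref{ass}, let $2\rho_K\le\varepsilon_K\le\eta/2$ for
all large $K$. Then with probability $1-O(1/K)$ the policy earns exactly
$\Vstar(\xi)$ on the evaluation path $\xi$. Moreover,
\[
  0\le\Vstar(K)-V^\pi(K)=O(1),\qquad
  \Vstar(K)=V_fK+O(1+\rho_KK).
\]
In particular, \eqref{eq:goal} holds when $V_f>0$.
\end{theorem}

\begin{proof}
Let $F$ be the event that the training path or the evaluation path is not
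ample. Lemma~\ref{lem:ample} gives $\Pr(F)=O(1/K)$.

\emph{Step 1 (outside $F$, the policy is optimal).} By
Lemma~\ref{lem:prices}, $\hat\lambda_c$ is the average of $s_j^+$ over the
nonempty training cell $c$, and an evaluation load $i$ in that cell has
$\mathrm{score}_i=s_i-\hat\lambda_c$. Hence
\begin{align*}
  \bar s_c>0&\;\Longrightarrow\;
  \mathrm{score}_i\ge(\bar s_c-\rho_K)-(\bar s_c+\rho_K)
  \ge-\varepsilon_K,\\
  \bar s_c<0&\;\Longrightarrow\;
  \mathrm{score}_i\le s_i<\bar s_c/2\le-\eta/2\le-\varepsilon_K .
\end{align*}
Exactly the loads of $P$ pass the test, and Lemma~\ref{lem:ample} finds a
truck for each. The policy thus earns $U$. Since $\Vstar(\xi)\le U$, this
is optimal.

\emph{Step 2 (expectations).} On every path, the policy falls short of
$U$ by at most $\sum_i|s_i|=O(N)$. The count $N$ is Poisson with mean
$O(K)$, so Cauchy--Schwarz gives
\[
  \E[N\mathbf 1_F]\le\E N\cdot\Pr(F)
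  +\sqrt{\operatorname{Var}(N)\Pr(F)}=O(1).
\]
Therefore $\E U-O(1)\le V^\pi(K)\le\Vstar(K)\le\E U$. Finally, $U$ is
within $\rho_KN$ of $B+\sum_cN_c\bar s_c^{\,+}$, whose mean is $V_fK+O(1)$
by Lemma~\ref{lem:fluid}.
\end{proof}

\begin{remark}[The full statement is covered]
The source allows any margin with $3\delta_K\le\varepsilon_K\le\eta/2$,
where $\delta_K$ is the dispersion $\rho_K$ plus the error of the fitted
tables. Since $\delta_K\ge\rho_K$, Theorem~\ref{thm:main} covers all these
margins. It also covers every choice of optimal training multipliers.
\end{remark}

\section{Consistency with Inexact Prices}
\label{sec:inexact}

So far one spare truck per market would have sufficed. The factor $R$ in
\eqref{eq:spare} lets us relax the setting in two ways. First, the
training multipliers need only satisfy
\[
  L(\lambda)\le\min L+\gamma_KK,\qquad 0\le\gamma_K\to0 .
\]
Second, a reward may depend on the serving truck, and \eqref{eq:rec} may
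use a nominal reward. All these rewards must lie within $\rho_K$ of the
cell mean.

\begin{theorem}[Consistency with inexact prices]
\label{thm:inexact}
In this setting, under Assumption~\ref{ass}, the table errors
$|\hat\lambda_c-\bar s_c^{\,+}|$ and $|g_i+\theta_{c(i)}|$ are uniformly
$O(\rho_K+\gamma_K)$ on ample training paths. Let $\delta_K\ge\rho_K$ be
any sequence that bounds all these errors with probability $1-o(1)$. If
$3\delta_K\le\varepsilon_K\le\eta/2$ for large $K$ and $V_f>0$, then
\eqref{eq:goal} holds.
\end{theorem}

\begin{proof}
\emph{Step 1 (pass to mean rewards).} Define $\bar L$ and $\bar U$ as $L$
and $U$ with every reward replaced by its cell mean. A chain has at most
$J=1+T/\min_c\tau_c$ loads, so $|L-\bar L|\le J\rho_KK$ everywhere. On an
ample path, Lemma~\ref{lem:prices} applies to $\bar L$. Hence
\[
  \bar L(\lambda)-\bar U\le G:=(\gamma_K+2J\rho_K)K .
\]

\emph{Step 2 (the tables).} Put $x_i=\lambda_i-\bar s_{c(i)}^{\,+}$.
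Inequality \eqref{eq:spare} and $\lambda\ge0$ give $x_i\ge-G/R$ for every
$i$. Inequality \eqref{eq:idle} gives $\sum_ix_i\le G$. So the sum of
$x_i$ over any one cell lies between $-NG/R$ and $G+NG/R$. As $N$, $N_c$,
and $R$ are all $\Theta(K)$, the cell average is $O(\rho_K+\gamma_K)$.

In \eqref{eq:rec}, each load has
$r_i-\lambda_i+v(d_i)\le v(o_i)+\rho_K+G/R$. Backward induction gives
\[
  0\le\W(m,h)-v(m)\le(T-h)(\rho_K+G/R)\qquad(h\le T).
\]
Since $\theta_c=v(o_c)-v(d_c)$, the bound on $g_i$ follows.

\emph{Step 3 (the policy).} Suppose that the table errors are at most
$\delta_K$ and the evaluation path is ample. Scores in positive cells are
at least $-3\delta_K\ge-\varepsilon_K$. In negative cells, we may assume
that the training path is ample, so that $\hat\lambda_c\ge0$. Scores there
are at most $-\eta+2\delta_K<-\varepsilon_K$. The policy thus serves
exactly $P$ and earns at least $\bar U-\rho_KN$, with $\bar U$ and $N$ now
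taken on the evaluation path. On every path,
$\Vstar(\xi)\le\bar U+\rho_KN$. The exceptional event $F$ has probability
$o(1)$, so the estimate in Step~2 of Theorem~\ref{thm:main} gives
$\E[N\mathbf 1_F]=o(K)$. Together with $\E\bar U=V_fK+O(1)$, this proves
\eqref{eq:goal}.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What has been removed.} The source passes from the fluid LP to
a random cell LP, then to a load-level LP, and then to a chain-packing LP.
None of these three random programs appears here, and no strong duality
result for the relaxation is needed. Table~\ref{tab:compare} compares the
two proofs. Both need concentration of arrivals and a count of idle
trucks.

\begin{table}[ht]
\centering
\caption{Steps of the original proof and their replacements.}
\label{tab:compare}
\small
\begin{tabular}{p{0.17\textwidth}p{0.42\textwidth}p{0.31\textwidth}}
\toprule
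task & source (its numbering) & this paper\\
\midrule
multipliers & basis stability, disaggregation, flow decomposition,
  Dantzig--Wolfe (Lemmas 3, 4) & two choices of chains in
  \eqref{eq:lags}\\
value table & propagation of errors (Lemma 7) & $\W=v$ exactly\\
upper bound & perturbation of the LP value & $\Vstar(\xi)\le U$ on every
  path\\
policy value & tracking of rewards, idle mass, and traveling mass
  (Proposition 2) & the policy earns $U$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Certificates and portability.} In the setting of
Theorem~\ref{thm:main}, suppose both paths are ample. Applying
Lemma~\ref{lem:prices} to the evaluation path shows that the policy's
value equals $\min L$ there. The source's certified gap, computed with
optimal multipliers, is then zero. Also, all ample training paths produce
the same acceptance rule, which recovers the source's portability
statement.

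\section{Limitations}
\label{sec:limitations}

The argument needs spare trucks. With one truck and one feasible load of
surplus $1$, we have $L(\lambda)=B+\lambda+(1-\lambda)^+$, and every
$\lambda\in[0,1]$ is optimal. We therefore say nothing about the critical
regime $z_{\min}=0$. Like the original theorem, our results concern a
fixed network, lane--hour tables, vanishing reward dispersion, and a soft
margin. They do not cover the pooled tables used in the source's
experiments.

\section{Conclusion}
\label{sec:conclusion}

In the subcritical regime, the fleet can with high probability serve all
loads of positive surplus and keep trucks in reserve. Those trucks would
take any underpriced load in the relaxation, so the optimal prices are
exactly the positive surpluses. The fitted policy then accepts the right
loads and attains the hindsight optimum.

\end{document}
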